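# Sharp convergence rate of homographic schemes for Riccati equations with unbounded control and observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the homographic schemes of order $p=2\ell$, built on the diagonal Padé approximants, for the differential Riccati equation of a time-invariant system in Hilbert space. The horizon is finite and the initial value is zero. For every well-posed linear system, including hyperbolic boundary control, we prove that the optimal cost of each state in the domain of the generator is computed with an error $O(h^{p/(p+1)})$. A vibrating string shows that this exponent is exact. For system nodes that are not well-posed, and states whose free output lies in a weighted $H^1$ space, at most one logarithm is lost.

The estimate extends to full discretizations with consistent transfer function and free output, without uniform admissibility or any relation between the steps. For well-posed systems the time error estimate also holds with smoothing initial values. For these systems, raising the degree gives an error $O(1/N)$ from $N$ values of the transfer function. No deterministic method using $N$ such values has a better worst-case order.

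**Keywords**: Riccati equation, boundary control, well-posed linear systems, Padé approximation.

**AMS classification**: 49N10, 65J08, 65M15, 93C25.

**Contents**

1) Introduction
2) Scalar estimates
3) Operator Riccati equation
4) Test cases
5) Conclusion
6) References

## 1) Introduction.

• Consider a linear system with state $z$, control $u$ and output $y$ in complex Hilbert spaces $Z$, $U$, $Y$:
$$z'=Az+Bu,\qquad y=Cz,\qquad z(0)=x. \tag{1.1}$$
For a horizon $t$ and a terminal weight $D\ge0$, the optimal cost is
$$V(t,x)=\inf_u\Big\{\int_0^t\big(|y|^2+|u|^2\big)\,d\tau+\langle Dz(t),z(t)\rangle\Big\}. \tag{1.2}$$
In finite dimension $V(t,x)=\langle X(t)x,x\rangle$, where
$$X'=A^*X+XA-XBB^*X+C^*C,\qquad X(0)=D. \tag{1.3}$$
We take $D=0$ except in Theorem 3.

• Dubois and Saïdi [DS11] seek a scheme for (1.3) that stays positive for every time step. They prove convergence for the scalar equation, and note that the Lax theorem does not apply directly. They test a matrix version on a modal truncation of the wave equation, and leave matrix convergence and second order accuracy for later work.

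Their matrix scheme solves a Lyapunov equation at each step, and is not the one studied here. We use the homographic maps obtained by applying a Gauss method to the Hamiltonian system of (1.3). These are positive, monotone and of any even order (Dieci and Eirola [DE94], [DE96]). Their classical error constants contain powers of the norms of $A$, $B$, $C$, and become useless when the number of modes grows. Our question is what accuracy survives in this limit.

• We work with *system nodes* [St05]. The operator $A$ generates a $C_0$-semigroup, and we fix $\sigma>0$ larger than its growth bound. The operator $B$ is bounded from $U$ into the extrapolation space $Z_{-1}$, and $C$ is bounded from $\mathcal D(A)$ into $Y$. The output is defined by its Laplace transform
$$\hat y(s)=C(s-A)^{-1}x+G(s)\hat u(s), \tag{1.4}$$
where the transfer function $G(s)\in\mathcal L(U,Y)$ satisfies
$$G(s)-G(\alpha)=(\alpha-s)\,C(s-A)^{-1}(\alpha-A)^{-1}B. \tag{1.5}$$
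This relation gives $\|G(s)\|\le c|s|^2$ for $\operatorname{Re}s\ge\sigma$.

For $x\in\mathcal D(A)$ we take the infimum in (1.2) over $u\in C_c^\infty(0,\infty;U)$. The *optimal control* is the limit in $L^2(0,t)$ of the minimizing sequences, extended by zero. The *free output* is $y_x(\tau)=Ce^{\tau A}x$. We write $\|\cdot\|$ for the unweighted $L^2$ norm in time, and set
$$\|y\|_0^2=\int_0^\infty e^{-2\sigma\tau}|y|^2\,d\tau,\qquad \|y\|_1^2=\|y\|_0^2+\|y'\|_0^2 .$$
The norm $\|y_x\|_1$ is finite for every $x\in\mathcal D(A^2)$.

The system is *well-posed* if $B$ and $C$ are admissible and $G$ is bounded on $\operatorname{Re}s\ge\sigma$. We then use the following standard facts ([St05], [TW09]).

- One has $\|y_x\|_0\le c|x|$ and $\|y_x\|_1\le c|x|_{\mathcal D(A)}$, and likewise for $B^*e^{\tau A^*}$.
- The functions $C(s-A)^{-1}$ and $(s-A)^{-1}B$ are bounded on $\operatorname{Re}s\ge\sigma$.
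- One has $V(t,x)=\langle X(t)x,x\rangle$ with $X(t)$ bounded.

We call $X(t)$ the solution of the Riccati equation. The differential form (1.3) may have no meaning at this level of generality (see the discussion in [AB20]), and we do not use it.

• Earlier error analyses need more structure. Lasiecka and Triggiani [LT00] obtain rates for the space discretization of parabolic problems. Eisenmann, Emmrich and Mehrmann [EEM18] prove convergence of the backward Euler scheme. Hansen, Stillfjord and Åberg [HSA25], [HSA26] give rates for splitting schemes with an analytic semigroup and bounded $B$, $C$, and point out that boundary control is not covered. Aalto [Aa15] estimates the sampling error of the Kalman filter with unbounded observation, bounded input noise and exact time propagation. Havu and Malinen [HM07] prove convergence of the input-output map under the Cayley transform.

The closest work is that of Massoudi, Opmeer and Reis [MOR16] on the algebraic Riccati equation. They show that the iterates of [LS15] are the optimal costs of a projected control problem. Lemma 2 below is their interpretation in dual form. To our knowledge, no rate was known for a time discretization of the Riccati equation of a general well-posed system.

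• In Section 2 we estimate the Padé function uniformly in its degree $\ell$. In Section 3 we define the scheme and prove the main result. For every well-posed system, for $p=2\ell$, $h\sigma\le1$ and $nh\le T$,
$$\big|\langle(X_n-X(nh))x,x\rangle\big|\le\frac c\ell\,h^{p/(p+1)}\,|x|^2_{\mathcal D(A)}. \tag{1.6}$$
We also treat general system nodes, space discretization and terminal weights. In Section 4 we show that (1.6) is sharp for the wave equation, prove the lower bound of order $1/N$, and apply the theory to modal truncation.

## 2) Scalar estimates.

• Fix $\ell\ge1$ and $p=2\ell$. The diagonal Padé approximant is $r(z)=P(z)/P(-z)=e^z+O(z^{p+1})$, where $P$ is the real polynomial of degree $\ell$ defined by
$$zP''-(z+2\ell)P'+\ell P=0,\qquad P(0)=1. \tag{2.1}$$
The poles $a_1,\dots,a_\ell$ of $r$ lie in the open right half-plane [HW96], and
$$r(z)=\prod_j\frac{\bar a_j+z}{a_j-z}.$$
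Throughout the paper we suppose $n\ge1$, $h\sigma\le1$ and $t=nh\le T$, and we set
$$M=e^{4\sigma T},\qquad \delta=\frac{2h}{\ell}\,n^{1/(p+1)}=\frac2\ell\,t^{1/(p+1)}h^{p/(p+1)}. \tag{2.2}$$
We write $L$ for the line $\operatorname{Re}s=\sigma$. The *strip* is the set $0\le\operatorname{Re}s\le\sigma$.

**Proposition 1. The Padé function reproduces the exponential up to frequency $1/\delta$.**

We have $\operatorname{Re}a_j\ge2$, and $1\le|r(hs)^n|\le M$ on the strip. Let $\Theta(s)$ be $r(hs)^ne^{-ts}$ or its reciprocal. Then $\Theta$ is analytic with $|\Theta|\le2$ on the disc $|\delta s|\le1$, and on the strip
$$|\Theta|\le M,\qquad|\Theta(s)-1|\le2M\min(1,|\delta s|^2). \tag{2.3}$$

**Proof of Proposition 1.**

• The function $r'/r-1$ has denominator $\prod_j(z^2-a_j^2)$, vanishes to order $2\ell$ at zero and tends to $-1$ at infinity. Hence
$$\frac{r'(z)}{r(z)}-1=-\prod_j\frac{z^2}{z^2-a_j^2}. \tag{2.4}$$
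At $z=i\omega$ the product is nonnegative, so that
$$\sum_j\frac{2\operatorname{Re}a_j}{|a_j-i\omega|^2}\le1 .$$
The choice $\omega=\operatorname{Im}a_j$ gives $\operatorname{Re}a_j\ge2$. For $z=\xi+i\omega$ with $0\le\xi\le1$ we then have $|a_j-z|\ge|a_j-i\omega|/2$, and
$$0\le\log|r(z)|=\frac12\sum_j\log\Big(1+\frac{4\xi\operatorname{Re}a_j}{|a_j-z|^2}\Big)\le4\xi .$$
This proves the bounds by $M$.

• We locate the zeros $z_j=-a_j$ of $P$ by the classical argument of Stieltjes. By (2.1) they are simple, and
$$z_j+2\ell=\sum_{i\ne j}\frac{2}{1-z_i/z_j}.$$
For a zero of least modulus, each term of the sum has real part at most $1$. Hence $|a_j|\ge\ell+1$ for all $j$.

For $|z|\le\ell/2$, the modulus of (2.4) is therefore at most $(2|z|/\ell)^p$. If $|\delta s|\le1$ then $|hs|\le\ell/2$, and integration gives $|\log\Theta(s)|\le\frac14|\delta s|^{p+1}$. The remaining assertions follow. $\square$

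## 3) Operator Riccati equation.

• For $\operatorname{Re}\alpha>\sigma$, put $\nu=\sqrt{2\operatorname{Re}\alpha}$ and introduce the bounded operators
$$A_\alpha=\nu^2(\alpha-A)^{-1}-I,\qquad B_\alpha=\nu(\alpha-A)^{-1}B,\qquad C_\alpha=\nu C(\alpha-A)^{-1}.$$
For a bounded operator $X\ge0$, define $\Gamma_\alpha(X)$ by
$$\langle\Gamma_\alpha(X)x,x\rangle=\min_{u\in U}\big\{|u|^2+|C_\alpha x+G(\alpha)u|^2+\langle Xx^+,x^+\rangle\big\},\qquad x^+=A_\alpha x+B_\alpha u. \tag{3.1}$$
This is the discrete Riccati map of the Cayley transformed system (see [OC04]). It requires only linear solves.

**Definition 1. Homographic scheme of order $p$.**
$$X_0=D,\qquad X_{j+1}=\Gamma_{a_1/h}\circ\dots\circ\Gamma_{a_\ell/h}(X_j). \tag{3.2}$$

**Proposition 2. Algebraic properties of the scheme.**

The scheme is well defined and preserves positivity and order. In the matrix case, with $G(s)=C(s-A)^{-1}B$, put
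$$\mathcal H=\begin{pmatrix}-A&BB^*\\ C^*C&A^*\end{pmatrix}.$$
Whenever $r(h\mathcal H)$ is defined, it maps the graph of $X_j$ onto the graph of $X_{j+1}$.

**Proof of Proposition 2.**

We have $\operatorname{Re}a_j/h\ge2\sigma$, and the first assertions can be read from (3.1). In the matrix case, let $u$ be the minimizer and set
$$\xi=(\alpha-A)^{-1}(\nu x+Bu),\qquad\eta=(\bar\alpha-A^*)^{-1}(\nu Xx^++C^*C\xi).$$
Stationarity gives $u=-B^*\eta$ and $\Gamma_\alpha(X)x=\nu\eta-Xx^+$. Consequently
$$\nu\binom{x}{\Gamma_\alpha(X)x}=(\alpha+\mathcal H)\binom\xi\eta,\qquad\nu\binom{x^+}{Xx^+}=(\bar\alpha-\mathcal H)\binom\xi\eta .$$
We compose the $\ell$ factors and compare dimensions. $\square$

• Let $N=n\ell$, and write $X_n=\Gamma_{\alpha_1}\circ\dots\circ\Gamma_{\alpha_N}(D)$. Then $\langle X_nx,x\rangle$ is the minimum of $\sum_j(|u_j|^2+|y_j|^2)+\langle Dx_N,x_N\rangle$ subject to $x_0=x$ and
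$$x_j=A_{\alpha_j}x_{j-1}+B_{\alpha_j}u_j,\qquad y_j=C_{\alpha_j}x_{j-1}+G(\alpha_j)u_j. \tag{3.3}$$
The Takenaka–Malmquist functions $\varphi_j$, defined by
$$\hat\varphi_j(s)=\frac{\nu_j}{\bar\alpha_j+s}\prod_{i<j}\frac{\alpha_i-s}{\bar\alpha_i+s},$$
are orthonormal in $L^2(0,\infty)$. The *computed control* is $u^h=\sum_ju_j\varphi_j$, where $(u_j)$ is the minimizing sequence of inputs in (3.3).

**Theorem 1. Convergence of the scheme.**

Consider any system node, with $D=0$, $h\sigma\le1$ and $t=nh\le T$. Let $x\in\mathcal D(A)$ satisfy $\|y_x\|_1<\infty$, and let $u$ be its optimal control. Then
$$\big|\langle X_nx,x\rangle-V(t,x)\big|+\|u^h-u\|^2\le c\,\gamma\,\|y_x\|_1^2, \tag{3.4}$$
with the following values of $\gamma$.

(i) If $G$ is bounded on $L$, then $\gamma=\delta$, and $c$ depends only on $\sigma$, $T$ and $\sup_L\|G\|$.

(ii) In all cases one may take $\gamma=\delta\log(2+1/\delta)$, and $c$ depends only on $\sigma$, $T$ and $\sup_L\|G(s)\|/|s|^2$.

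If the system is well-posed, we also have $|(X_n-X(t))x|\le c\,\delta^{1/2}|x|_{\mathcal D(A)}$. Moreover $\max_{nh\le T}|(X_n-X(nh))x|\to0$ as $h\to0$, for every $x\in Z$.

**Remark.**

We do not assume that the powers $r(hA)^n$ are bounded. If $\|y_x\|_1\le c|x|$, as when one observes the displacement of a wave of finite energy, then (3.4) is an estimate in operator norm.

The proof writes both costs as projections on spaces invariant under time shifts. This invariance alone gives half a derivative to the optimal trajectories, exact or discrete, whatever the system. The argument for this step is Nirenberg's method of translations, in the variational form used by Savaré [Sa98]. We then pass from one space to the other by the multiplier $\Theta$. The exponent $p/(p+1)$ is familiar from linear problems with nonsmooth data [BT79].

• We first fix some notation. Functions on $(0,\infty)$ are extended by zero, and a subscript $+$ denotes restriction to $(0,\infty)$. The left shift is $S_\theta v=v(\cdot+\theta)_+$ for $\theta\ge0$. Besides the Laplace transform we use
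$$\check v(s)=\int e^{s\tau}v(\tau)\,d\tau ,$$
which maps $L^2(-\infty,0)$ onto the Hardy space $H^2$ of the right half-plane.

Suppose that $e^{\sigma\tau}v\in L^2(\mathbb R)$ and that $m$ has polynomial growth on $L$. We denote by $m[v]$ the distribution whose transform on $L$ is $m\check v$. For instance $e^{-\theta s}[v]=v(\cdot+\theta)$. The Paley–Wiener theorem gives the following property.

(P) If $m$ is analytic with polynomial growth on $\operatorname{Re}s\ge\sigma$, the restriction of $m[v]$ to $(a,\infty)$ depends only on that of $v$.

The adjoint of the input-output map is $F^*v=G^\sharp[v]_+$, where $G^\sharp(s)=G(\bar s)^*$. We put $\Lambda=(I,-G^\sharp)$.

Let $R(s)$ be either $e^{ts}$ or $r(hs)^n$. In the first case let $\mathcal K_R=L^2(0,t)$. In the second let $\mathcal K_R$ be the span of the $\varphi_j$, that is, of the functions $\tau^ke^{-a_j\tau/h}$ with $k<n$. The same notation is used for vector values. We set
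$$W(R,G)=\big\{\Lambda[v]_+=(v,-F^*v)\ :\ v\in\mathcal K_R,\ F^*v\in L^2(0,\infty;U)\big\}. \tag{3.5}$$

**Lemma 1.**

(a) If $v\in\mathcal K_R$, then $\check v/R\in H^2$ and $\|e^{\sigma\tau}v\|\le M\|v\|$.

(b) The space $W(R,G)$ is a closed subspace of $\mathcal K_R$, invariant under all $S_\theta$.

(c) Let $v\in\mathcal K_{R_1}$, and let $g$ be a bounded scalar analytic function on the right half-plane. Then $(g\Lambda R_2/R_1)[v]_+$ belongs to $W(R_2,G)$ as soon as it is square integrable.

**Proof of Lemma 1.**

(a) The case $R=e^{ts}$ is clear. In the rational case, $\check v/R$ is strictly proper and its poles lie in the left half-plane. Its $L^2$ norm on $L$ is thus at most its norm on the imaginary axis, where $|R|=1$. It remains to use $|R|\le M$ on $L$.

(b) For $R=e^{ts}$, the function $F^*v$ vanishes after time $t$ by (P). For the rational case, subtract the principal part of $G^\sharp(s)/(\bar\alpha-s)$. The remainder is analytic on $\operatorname{Re}s\ge\sigma$, so
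$$F^*(e^{-\bar\alpha\tau}\eta)=e^{-\bar\alpha\tau}G(\alpha)^*\eta,\qquad\operatorname{Re}\alpha>\sigma. \tag{3.6}$$
Differentiation in $\bar\alpha$ shows that $F^*$ preserves $\mathcal K_R$. By (a), $F^*$ is continuous from $\mathcal K_R$ into the distributions, so $W$ is closed. The shifts preserve $\mathcal K_R$, and they commute with $F^*$ by (P).

(c) The function $(gR_2/R_1)[v]$ has transform $R_2f$ with $f\in H^2$. If $R_2=e^{ts}$, it vanishes after time $t$. If $R_2$ is rational, $R_2f$ is the sum of its principal parts and of an element of $H^2$. In both cases the restriction to $(0,\infty)$ lies in $\mathcal K_{R_2}$. We conclude by (P). $\square$

• Let $W$ be a space of the form (3.5), and let $f:(0,\infty)\to Y\times U$ satisfy $\|f\|_0<\infty$. By Lemma 1 there is a unique $w\in W$ such that
$$\langle w,w'\rangle=\langle f,w'\rangle\qquad\text{for all }w'\in W. \tag{3.7}$$
We call $w$ the *projection* of $f$ on $W$. It is linear in $f$, and $\|w\|\le M\|f\|_0$. Put $\mathcal V_W(f)=\|w\|^2$ and $J(w')=2\operatorname{Re}\langle f,w'\rangle-\|w'\|^2$. Then
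$$J(w')=\mathcal V_W(f)-\|w'-w\|^2\qquad\text{for }w'\in W. \tag{3.8}$$

**Lemma 2.**

Let $D=0$, $x\in\mathcal D(A)$, $f=(y_x,0)$ and $W=W(R,G)$. Then $\mathcal V_W(f)$ equals $V(t,x)$ if $R=e^{ts}$, and $\langle X_nx,x\rangle$ if $R=r(hs)^n$. The second component of the projection is $u$, respectively $u^h$.

**Proof of Lemma 2.**

It suffices to show that the admissible pairs (output, control) are dense in the affine space of those $w\in\mathcal K_R$ that satisfy (3.7). Indeed, the projection is the element of least norm of that space.

• Let $R=e^{ts}$. A pair $(v,v')\in L^2(0,t)$ is orthogonal to all pairs produced from $x=0$ by test controls if and only if $v'=-F^*v$ as distributions on $(0,\infty)$. These pairs are therefore dense in the orthogonal complement of $W$. Adding the free output gives the claim.

• Let $R=r(hs)^n$. For an analytic function $\phi$, put
$$(\Delta_j\phi)(s)=\frac{(\bar\alpha_j+s)\phi(s)-\nu_j^2\phi(\alpha_j)}{\alpha_j-s},\qquad\phi_j=\nu_j(\Delta_{j-1}\cdots\Delta_1\phi)(\alpha_j).$$
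By induction,
$$\phi=\sum_j\phi_j\hat\varphi_j+R^{-1}\Delta_N\cdots\Delta_1\phi .$$
The sum thus interpolates $\phi$ at the $\alpha_j$, with multiplicities.

Take any $u=\sum_ju_j\varphi_j$, and define $\hat y$ by (1.4). The coefficients of $\hat u$ are the $u_j$, and the first coefficient of $\hat y$ is the vector $y_1$ of (3.3). The resolvent identity and (1.5) give
$$\Delta_1\hat y=C(s-A)^{-1}x_1+G\,\Delta_1\hat u .$$
By induction, the coefficients of $\hat y$ are the $y_j$ of (3.3).

For $v=e^{-\bar\alpha\tau}\eta$, relation (3.6) gives $\langle\hat y(\alpha),\eta\rangle=\langle y_x,v\rangle+\langle u,F^*v\rangle$. We differentiate in $\alpha$ and use the interpolation property. This yields
$$\Big\langle\sum_jy_j\varphi_j,v\Big\rangle-\langle u,F^*v\rangle=\langle y_x,v\rangle\qquad\text{for all }v\in\mathcal K_R .$$
This is (3.7), and it determines the first component from the arbitrary second one. $\square$

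• For $\phi\in L^2(\mathbb R)$ we introduce the Besov norm
$$[\![\phi]\!]^2=\|\phi\|^2+\sup_{\theta>0}\theta^{-1}\|\phi(\cdot+\theta)-\phi\|^2 .$$
Up to a constant factor, it is enough to consider $\theta\le1$. A function of $H^1(0,\infty)$ extended by zero has finite norm, so $[\![e^{-\sigma\tau}f]\!]\le c\|f\|_1$.

**Lemma 3.**

The projection $w$ of $f$ on $W(R,G)$ satisfies
$$[\![e^{a\tau}w]\!]\le c\|f\|_1\qquad\text{for }|a|\le\sigma .$$
The constant depends only on $\sigma$ and $T$, and in particular not on $G$.

**Proof of Lemma 3.**

Let $0<\theta\le1$ and $d=w(\cdot+\theta)-w$ on the whole line. Since $S_\theta w\in W$, relation (3.7) gives
$$\|d\|^2=2\operatorname{Re}\langle w,w-S_\theta w\rangle=2\operatorname{Re}\langle f,w-S_\theta w\rangle .$$
We move the shift onto $f$:
$$\langle f,w-S_\theta w\rangle=\int_0^\theta\langle f,w\rangle\,d\tau+\int_\theta^\infty\langle f(\tau)-f(\tau-\theta),w(\tau)\rangle\,d\tau .$$
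We have $\int_0^\theta|w|^2=\int_{-\theta}^0|d|^2$, and $|f|\le c\|f\|_1$ on $[0,1]$. The first integral is therefore at most $c\sqrt\theta\,\|f\|_1\|d\|$. The second is at most $\theta\|f'\|_0\|e^{\sigma\tau}w\|\le M^2\theta\|f\|_1^2$. It follows that $\|d\|^2\le c\,\theta\|f\|_1^2$.

The function $d$ vanishes before $-1$, and $d_+\in\mathcal K_R$. Hence $\|e^{a\tau}d\|\le c\|d\|$ by Lemma 1(a). The increment of $e^{a\tau}w$ is $e^{a\theta}e^{a\tau}d+(e^{a\theta}-1)e^{a\tau}w$, and the result follows. $\square$

**Lemma 4.**

Let $q>1$, $\gamma>0$ and $0\le a\le\sigma$. With a constant depending only on $q$ and $\sigma$,
$$\int\min\big(1,|\gamma(a+i\omega)|^q\big)\,|\check\phi(i\omega)|^2\,d\omega\le c\,\gamma\,[\![\phi]\!]^2 .$$

**Proof of Lemma 4.**

By Plancherel's identity, $\int(1-\cos\omega\theta)|\check\phi(i\omega)|^2d\omega\le\pi\theta[\![\phi]\!]^2$. Averaging over $0<\theta<2/\Omega$ gives
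$$\int_{|\omega|\ge\Omega}|\check\phi(i\omega)|^2\,d\omega\le c\,[\![\phi]\!]^2/\Omega .$$
We multiply by $q\gamma^q\Omega^{q-1}$ and integrate over $0<\Omega<1/\gamma$. This proves the case $a=0$. In general the weight is at most $2^q\big(\gamma\sigma+\min(1,|\gamma\omega|^q)\big)$. $\square$

**Lemma 5.**

Let $W_1,W_2$ be two spaces of the form (3.5), and let $\|f\|_1\le1$. Let $w_i$ be the projection of $f$ on $W_i$, and $v_i$ its first component. Suppose that $W_2$ contains an element $\bar w+m[v_1]_+$ such that, for some $q>1$,
$$\bar w\in W_1,\qquad\|\bar w-w_1\|^2\le c_0\gamma,\qquad\|m(s)\|\le c_0\min(1,|\gamma s|^q)\ \text{ on }L. \tag{3.9}$$
Suppose the same with the indices exchanged. Then
$$|\mathcal V_{W_1}(f)-\mathcal V_{W_2}(f)|+\|e^{\sigma\tau}(w_1-w_2)\|^2\le c\,\gamma, \tag{3.10}$$
where $c$ depends only on $c_0$, $q$, $\sigma$ and $T$.

**Proof of Lemma 5.**

Put $\rho=m[v_1]_+$ and $w'=\bar w+\rho$. Lemmas 3 and 4, applied to $e^{\sigma\tau}v_1$, give $\|e^{\sigma\tau}\rho\|^2\le c\gamma$. Since $f-w_1$ vanishes for negative times,
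$$\langle f-w_1,\rho\rangle=\big\langle e^{-\sigma\tau}(f-w_1),\,e^{\sigma\tau}m[v_1]\big\rangle_{L^2(\mathbb R)} .$$
We apply Plancherel's identity and the Cauchy–Schwarz inequality, giving the weight $\|m\|^{1/2}$ to each factor. Lemmas 3 and 4 yield
$$|\langle f-w_1,\rho\rangle|\le c\,\gamma\,[\![e^{-\sigma\tau}(f-w_1)]\!]\,[\![e^{\sigma\tau}v_1]\!]\le c\gamma .$$
Since $f-w_1$ is orthogonal to $\bar w-w_1$, we obtain
$$\mathcal V_{W_2}(f)\ge J(w')=\mathcal V_{W_1}(f)+2\operatorname{Re}\langle f-w_1,\rho\rangle-\|w'-w_1\|^2\ge\mathcal V_{W_1}(f)-c\gamma .$$
By symmetry the two values differ by at most $c\gamma$. Relation (3.8) then gives $\|w_2-w'\|^2\le c\gamma$. Finally we write
$$w_2-w_1=(w_2-w')+(\bar w-w_1)+\rho$$
and apply Lemma 1(a) to the first two terms. $\square$

**Proof of Theorem 1.**

Let $R_1,R_2$ be $e^{ts}$ and $r(hs)^n$ in either order. Put $W_i=W(R_i,G)$ and $\Theta=R_2/R_1$. We prove (3.10) for every $f$ with $\|f\|_1\le1$. By Lemma 2 this implies (3.4).

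**(i)** Take $\bar w=w_1$ and $m=(\Theta-1)\Lambda$. By (2.3), condition (3.9) holds with $\gamma=\delta$ and $q=2$. By Lemma 1(c), the function $w_1+m[v_1]_+=(\Theta\Lambda)[v_1]_+$ belongs to $W_2$. Lemma 5 applies.

**(ii)** We may suppose $\delta<1/2$, since the left-hand side of (3.10) is bounded in terms of $M$. Let $k=\lceil4\log_2(1/\delta)\rceil$, and let $\Theta_k$ be the Taylor polynomial of $\Theta$ at zero of degree $k-1$. By Proposition 1, the coefficient of $s^j$ has modulus at most $2\delta^j$. We deduce that, on the strip,
$$|\Theta-\Theta_k|\le(M+4)\,|2\delta s|^k .$$
For $|2\delta s|\le1$ this follows by summing the remainder, and otherwise by bounding $\Theta$ and $\Theta_k$ separately.

Put $g(s)=(1+4\delta s)^{-k-2}$. Since $|1+4\delta s|\ge\max(1,4|\delta s|)$ and $2^{-k}\le\delta^4$, we get on the strip
$$|g\,(\Theta-\Theta_k)|\le(M+4)\,\delta^4\,|1+4\delta s|^{-2}. \tag{3.11}$$
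We choose
$$\bar w=(g\Theta_k)[w_1]_+,\qquad m=g\,(\Theta-\Theta_k)\,\Lambda .$$
The function $g\Theta_k$ is strictly proper, with its only pole at $-1/(4\delta)$. Hence $\bar w$ is an integral of the shifts $S_\theta w_1$ against an integrable kernel, and $\bar w\in W_1$.

On the imaginary axis, (2.3) and (3.11) give
$$|1-g\Theta_k|\le|1-g|+|1-\Theta|+c\delta^4\le c\min(1,k\delta|\omega|)+c\delta^4 .$$
Lemma 3, and Lemma 4 with $q=2$, then give $\|\bar w-w_1\|^2\le c\,k\delta$.

On $L$ we have $\|\Lambda\|\le c|s|^2$ and $|s|\ge\sigma$. By (3.11),
$$\|m\|\le c\delta^2\le c\min(1,|k\delta s|^2).$$
By (P), the square integrable function $\bar w+m[v_1]_+$ equals $(g\Theta\Lambda)[v_1]_+$. It belongs to $W_2$ by Lemma 1(c). Lemma 5 applies with $k\delta$ in place of $\gamma$.

• Suppose now that the system is well-posed. By polarization in Lemma 2, $\langle X_nx,x'\rangle=\langle w,(y_{x'},0)\rangle$, where $w$ is the projection associated with $x$. The same holds for $X(t)$. The weighted estimate in (3.10) and the bound $\|y_{x'}\|_0\le c|x'|$ give the estimate of $(X_n-X(t))x$. Since $\langle X_nx,x\rangle\le M^2\|y_x\|_0^2$, the $X_n$ are uniformly bounded, and so are the $X(t)$. Strong convergence follows by density. $\square$

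• We now discretize in space as well. The approximate system is a second system node, usually of finite dimension, marked by a tilde.

**Theorem 2. Convergence of full discretizations.**

Keep the hypotheses of Theorem 1, and let $\|y_x\|_1\le\kappa$. Suppose that the approximate system has the same spaces $U$, $Y$ and a growth bound less than $\sigma$. Let $\tilde x\in\mathcal D(\tilde A)$. Suppose that, for some $q>1$ and $0<\varepsilon\le1$,
$$\|\tilde G(s)-G(s)\|\le|\varepsilon s|^q\ \text{ on }L,\qquad\|\tilde y_{\tilde x}-y_x\|_0\le\varepsilon\kappa. \tag{3.12}$$
Then the scheme applied to the approximate system satisfies
$$\big|\langle\tilde X_n\tilde x,\tilde x\rangle-V(t,x)\big|+\|\tilde u^h-u\|^2\le c\,(\gamma+\varepsilon)\,\kappa^2 .$$
Here $\gamma$ is as in Theorem 1, and $c$ depends only on $q$ and the quantities listed there.

Thus the approximate systems need not be uniformly well-posed or uniformly stabilizable, and $h$ is independent of $\varepsilon$.

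**Proof of Theorem 2.**

Let $R=r(hs)^n$. Let $G_1,G_2$ be $G$ and $\tilde G$ in either order, and put $W_i=W(R,G_i)$ and $f=(y_x,0)/\kappa$. With $k=\lceil q\rceil$, take
$$g(s)=(1+\varepsilon s)^{-k},\qquad\bar w=g[w_1]_+,\qquad m=g\,(\Lambda_2-\Lambda_1).$$
As above, $\bar w\in W_1$. Since $|1-g(i\omega)|\le\min(2,k\varepsilon|\omega|)$, Lemmas 3 and 4 give $\|\bar w-w_1\|^2\le c\varepsilon$. Here we use that the constant of Lemma 3 does not depend on the system.

By (3.12), $\|m\|\le\min(1,|\varepsilon s|^q)$ on $L$. Moreover $\bar w+m[v_1]_+=(g\Lambda_2)[v_1]_+$ lies in $W_2$ by Lemma 1(c). Lemma 5 applies with $\varepsilon$ in place of $\gamma$.

Replacing $y_x$ by $\tilde y_{\tilde x}$ moves the projection of $(y_x,0)$ by at most $M\varepsilon\kappa$, and its squared norm by at most $3M^2\varepsilon\kappa^2$. We conclude with Lemma 2 and Theorem 1. $\square$

**Theorem 3. Nonzero initial value.**

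Let the system be well-posed. Let $D=E^*E$, where $E$ is bounded and the range of $E^*$ lies in $\mathcal D(A^*)$. For $h\sigma\le1$, $t=nh\le T$ and $x\in\mathcal D(A)$,
$$\big|\langle(X_n-X(t))x,x\rangle\big|\le c\,\delta\,|x|^2_{\mathcal D(A)},$$
with $c$ independent of $h$, $n$, $\ell$ and $x$.

**Proof of Theorem 3.**

• For both choices of $R$, the final state has the form $R(A)x+\mathcal Bu$ with $u\in\mathcal K_R$. Define $\zeta_\eta\in\mathcal K_R$ by $\langle E\mathcal Bu,\eta\rangle=\langle u,\zeta_\eta\rangle$. For a bounded operator $\mathcal L$ one has
$$\min_u\big\{\|u\|^2+\|b+\mathcal Lu\|^2\big\}=\max_\lambda\big\{2\operatorname{Re}\langle b,\lambda\rangle-\|\lambda\|^2-\|\mathcal L^*\lambda\|^2\big\},$$
and the maximizer is the optimal value of $b+\mathcal Lu$. We apply this with $\lambda=(v,\eta)$ and maximize first over $v$. The optimal cost becomes
$$\max_\eta\Big\{2\operatorname{Re}\langle R(A)x,E^*\eta\rangle-|\eta|^2-\|\zeta_\eta\|^2+\mathcal V_{W(R,G)}(y_x,\zeta_\eta)\Big\}. \tag{3.13}$$
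We compare the two expressions in braces. Put $\xi=E^*\eta$, so that $|\xi|_{\mathcal D(A^*)}\le c|\eta|$ by the closed graph theorem. Put also $\Theta=r(hs)^ne^{-ts}$.

• Let $\beta=\sigma+1$. The residue theorem in the rational case, and Laplace inversion in the other, give
$$\langle R(A)x,\xi\rangle=\frac1{2\pi i}\int_L\frac{R(s)}{(\beta-s)^2}\,\big\langle(s-A)^{-1}(\beta-A)x,(\beta-A^*)\xi\big\rangle\,ds .$$
By (2.3), the two values differ by at most $c\delta|x|_{\mathcal D(A)}|\eta|$. In particular $|ER(A)x|\le c|x|_{\mathcal D(A)}$. Comparing with the zero control, we see that the maximizers in (3.13) satisfy $|\eta|\le c|x|_{\mathcal D(A)}$.

• Define
$$\psi(\tau)=B^*e^{(t-\tau)A^*}\xi\quad(\tau\le t),\qquad\psi(\tau)=\max(0,t+1-\tau)\,B^*\xi\quad(\tau>t).$$
By admissibility, $e^{\sigma\tau}\psi$ has norm at most $c|\eta|$ in $H^1(\mathbb R)$. In the continuous case $\zeta_\eta=\psi\mathbf 1_{(0,t)}$. In the discrete case we claim that
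$$\langle u,\zeta_\eta\rangle=\langle u,\Theta[\psi]\rangle\qquad\text{for all }u\in\mathcal K_R. \tag{3.14}$$

The function $\Theta[\psi\mathbf 1_{\tau<t}]$ has transform $R(s)B^*(s-A^*)^{-1}\xi$. Moreover
$$R\hat\varphi_j=\frac{\nu_j}{\alpha_j-s}\prod_{i>j}\frac{\bar\alpha_i+s}{\alpha_i-s}.$$
Plancherel's identity and Cauchy's formula to the right of $L$ therefore give
$$\big\langle u_j\varphi_j,\Theta[\psi\mathbf 1_{\tau<t}]\big\rangle=\frac1{2\pi i}\int_LR\hat\varphi_j\,\langle(s-A)^{-1}Bu_j,\xi\rangle\,ds=\langle A_{\alpha_N}\cdots A_{\alpha_{j+1}}B_{\alpha_j}u_j,\xi\rangle .$$
By (3.3), the last term is $\langle u_j\varphi_j,\zeta_\eta\rangle$.

The remaining part $\psi\mathbf 1_{\tau>t}$ has compact support, so we may apply $\Theta$ to it on the imaginary axis. There $\Theta$ is unitary. By Lemma 1(a), $\Theta^{-1}[u]$ vanishes after time $t$. This part thus contributes nothing, and (3.14) holds.

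• In (3.13) we may now replace $\zeta_\eta$ by $\psi$, respectively $\Theta[\psi]$, inside $\mathcal V_W$. Likewise $\|\zeta_\eta\|^2$ is the squared norm of the projection of that function on $\mathcal K_R$, which corresponds to the case $G=0$.

By (2.3), $\|\Theta[\psi]-\psi\|_0\le c\delta|\eta|$. After replacing $\Theta[\psi]$ by $\psi$, we apply (3.10) as proved in case (i) of Theorem 1. The two expressions in braces differ by at most $c\delta(|x|_{\mathcal D(A)}+|\eta|)^2$. The bound on the maximizers ends the proof. $\square$

## 4) Test cases.

The three cases below are treated analytically, with $\sigma=1$.

### 4.1) Vibrating string.

• A string is driven by a force at one end, and its velocity is observed at the other:
$$\partial_\tau^2\phi=\partial_\xi^2\phi\quad(0<\xi<1),\qquad-\partial_\xi\phi(\tau,0)=u,\qquad\partial_\xi\phi(\tau,1)=0,\qquad y=\partial_\tau\phi(\tau,1).$$
With the state $(\partial_\xi\phi,\partial_\tau\phi)\in L^2\times L^2$, the system is well-posed by d'Alembert's formula, and $G(s)=1/\sinh s$. We start from the uniform translation $x=(0,1)$. Then $Ax=0$ and $y_x\equiv1$. The control cannot reach the output before time $1$, so $V(1,x)=1$.

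**Theorem 4. The exponent $p/(p+1)$ is exact.**

For this system and this state, with $D=0$, $h=1/n$ and any fixed $\ell$,
$$\liminf_{n\to\infty}\ h^{-p/(p+1)}\big(V(1,x)-\langle X_nx,x\rangle\big)>0 .$$

**Proof of Theorem 4.**

• Let $R=r(hs)^n$, and let $b\in\mathcal K_R$ have the transform $(R(s)-1)/s$. For $v\in\mathcal K_R$, Plancherel's identity and a shift of the contour give
$$\langle v,b\rangle=\frac1{2\pi i}\int_L\Big(\check v-\frac{\check v}R\Big)\frac{ds}s=\check v(0)=\langle v,1\rangle .$$
Thus $b$ is the projection of $y_x$ on $\mathcal K_R$, and $\|b\|^2=\check b(0)=nh=1$.

On $\mathcal K_R$, the operator $F^*$ has norm at most $\mu=M\sup_L|G|$. Let $F$ be its adjoint there. By Lemma 2,
$$\langle X_nx,x\rangle=\langle(I+FF^*)^{-1}b,b\rangle\le1-\frac{\|F^*b\|^2}{1+\mu^2}.$$
The identity $(1-e^{-2s})G=2e^{-s}$ gives $(I-S_2)F^*b=2S_1b$. Hence $\|F^*b\|\ge\|S_1b\|$.

• Put $\lambda=h^{p/(p+1)}$ and $\chi_n(\theta)=(b-\mathbf 1_{(0,1)})(1+\lambda\theta)$. Then
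$$\|S_1b\|^2=\lambda\int_0^\infty|\chi_n|^2,\qquad\check\chi_n(s)=\frac{\Theta(s/\lambda)-1}{s},\qquad\Theta=Re^{-s}.$$
By (2.4), $\Theta(s/\lambda)\to\exp(\kappa_\ell s^{p+1})$ with a real constant $\kappa_\ell\ne0$. By (2.3) and dominated convergence on the imaginary axis, $\chi_n\to\chi$ in $L^2(\mathbb R)$, where
$$\check\chi(s)=\frac{\exp(\kappa_\ell s^{p+1})-1}{s}.$$
If $\chi$ vanished on $(0,\infty)$, this entire function would belong to $H^2$. But $p+1\ge3$, so it grows faster than exponentially along some ray of the open right half-plane. Therefore $\int_0^\infty|\chi|^2>0$. $\square$

### 4.2) Best accuracy from $N$ values of the transfer function.

• By Lemma 2 and (3.6), the number $\langle X_nx,x\rangle$ depends only on $y_x$ and on $N=n\ell$ values of $G$. Here the derivatives of orders $0,\dots,k-1$ at one point count as $k$ values. If we fix $n=\lceil\sigma t\rceil$ and raise the degree, Theorem 1 gives the error $O(1/N)$ for every well-posed system. This order is the best possible.

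**Theorem 5. Order one is a barrier.**

Consider the finite-dimensional systems with scalar input and output, growth bound at most $0$, and $|G|\le1$ on the right half-plane, with a state such that $y_x\equiv1$. Let $D=0$. Suppose that a deterministic method approximates $V(1,x)$ from $N$ values of $G$ in the open right half-plane, possibly chosen adaptively. Then its error is at least $1/(64N)$ for one of these systems.

On the same class, the scheme with $n=1$ and $\ell=N$ has error at most $c/N$, with an absolute constant.

**Proof of Theorem 5.**

The last assertion follows from Theorem 1. For the first, run the method with $G=0$, for which $V(1,x)=1$. Let $G_1$ be the Blaschke product of degree $N$ that vanishes at the chosen points, with their multiplicities. Realize it by a stable system, and add an uncontrolled constant mode to obtain $y_x\equiv1$. The method returns the same answer for both systems.

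The input-output map $F$ of $G_1$ is an isometry of $L^2(0,\infty)$. The space $\mathcal K=\ker F^*$ has dimension $N$ and is invariant under the left shifts. Put
$$d=\operatorname{dist}(\mathbf 1_{(0,1)},\mathcal K)=\|F^*\mathbf 1_{(0,1)}\| .$$
As in the previous proof, Lemma 2 gives $V(1,x)\le1-d^2/2$ for the second system.

By shifting, each $\mathbf 1_{(0,\theta)}$ with $\theta\le1$ is within $d$ of $\mathcal K$. Cut $(0,1)$ into $2N$ equal intervals. Their indicator functions are within $2d$ of $\mathcal K$, are orthogonal, and have squared norm $1/(2N)$. Since $\dim\mathcal K=N$, the squared norms of their projections add up to at most $1/2$. Hence $2N\cdot4d^2\ge1/2$, and the two optimal costs differ by at least $1/(32N)$. $\square$

### 4.3) Modal truncation of a wave equation.

• We return to the last test of [DS11], now allowing boundary control and any space dimension. Let the system be well-posed with $A$ skew-adjoint, and let $\Pi_k$ be the spectral projection of $-iA$ on $[k,k+1)$. For an integer $\Omega$, put $\Pi=\sum_{-\Omega\le k<\Omega}\Pi_k$.

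Restrict $A$ and $C$ to the range of $\Pi$, and take $\tilde B=\Pi B$ and $\tilde x=\Pi x$. Add the constant feedthrough for which $\tilde G(1)=G(1)$.

**Proposition 3. Error of the modal scheme.**

Let $D=0$, $\beta\in(0,1)$, $h\le1$, $nh\le T$ and $x\in\mathcal D(A)$. For all large $\Omega$, independently of $h$,
$$\big|\langle\tilde X_n\tilde x,\tilde x\rangle-V(nh,x)\big|+\|\tilde u^h-u\|^2\le c_\beta\big(\ell^{-1}h^{p/(p+1)}+\Omega^{-\beta}\big)|x|^2_{\mathcal D(A)} .$$

**Proof of Proposition 3.**

The resolvent bounds at $s=1+ik$ show that $C\Pi_k$ and $\Pi_kB$ are uniformly bounded. For $s=1+i\omega$, relation (1.5) with $\alpha=1$ gives
$$\|G(s)-\tilde G(s)\|\le c\sum_{|k|\ge\Omega}\frac{|\omega|}{|k|\,(1+|\omega-k|)}.$$
The sum is at most $c|\omega|/\Omega$ if $|\omega|\le\Omega/2$, and at most $c\log(2+|\omega|)$ otherwise. In both cases it is at most $c_\beta|s|^q/\Omega$, with $q=1/\beta$. Moreover
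$$\|\tilde y_{\tilde x}-y_x\|_0\le c|x-\Pi x|\le c|Ax|/\Omega .$$
Theorem 2 applies with $\varepsilon=c_\beta\Omega^{-\beta}$. $\square$

## 5) Conclusion.

• On a finite horizon and from a zero or smoothing initial value, the homographic scheme of order $p$ computes the optimal cost with rate $h^{p/(p+1)}$ for every well-posed linear system and every state in $\mathcal D(A)$. The rate is exact for a vibrating string. Raising the degree reaches order one in the number of values of the transfer function, which is optimal. From a zero initial value, the estimate survives a consistent space discretization, and it holds for all system nodes up to a logarithm when the free output has one derivative.

We do not know whether this logarithm is necessary. Terminal weights without smoothing are not covered. Time-dependent coefficients need another argument, because they destroy the shift invariance used in Lemma 3.

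## 6) References.

[Aa15] A. Aalto. Convergence of discrete-time Kalman filter estimate to continuous-time estimate for systems with unbounded observation, arXiv:1512.02473, 2015.

[AB20] P. Acquistapace, F. Bucci. Uniqueness for Riccati equations with unbounded operator coefficients, arXiv:2012.05670, 2020.

[BT79] P. Brenner, V. Thomée. On rational approximations of semigroups, *SIAM J. Numer. Anal.*, vol. 16, p. 683-694, 1979.

[DE94] L. Dieci, T. Eirola. Positive definiteness in the numerical solution of Riccati differential equations, *Numer. Math.*, vol. 67, p. 303-313, 1994.

[DE96] L. Dieci, T. Eirola. Preserving monotonicity in the numerical solution of Riccati differential equations, *Numer. Math.*, vol. 74, p. 35-47, 1996.

[DS11] F. Dubois, A. Saïdi. Homographic scheme for Riccati equation, arXiv:1101.2060, 2011.

[EEM18] M. Eisenmann, E. Emmrich, V. Mehrmann. Convergence of the backward Euler scheme for the operator-valued Riccati differential equation with semi-definite data, arXiv:1803.11152, 2018.

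[HM07] V. Havu, J. Malinen. The Cayley transform as a time discretization scheme, *Numer. Funct. Anal. Optim.*, vol. 28, p. 825-851, 2007.

[HSA25] E. Hansen, T. Stillfjord, T. Åberg. Convergence analysis of Lie and Strang splitting for operator-valued differential Riccati equations, arXiv:2504.18358, 2025.

[HSA26] E. Hansen, T. Stillfjord, T. Åberg. Convergence analysis of a full discretization of operator-valued differential Riccati equations, arXiv:2604.25411, 2026.

[HW96] E. Hairer, G. Wanner. *Solving Ordinary Differential Equations II*, second edition, Springer, 1996.

[LS15] Y. Lin, V. Simoncini. A new subspace iteration method for the algebraic Riccati equation, *Numer. Linear Algebra Appl.*, vol. 22, p. 26-47, 2015.

[LT00] I. Lasiecka, R. Triggiani. *Control Theory for Partial Differential Equations: Continuous and Approximation Theories*, Cambridge University Press, 2000.

[MOR16] A. Massoudi, M.R. Opmeer, T. Reis. Analysis of an iteration method for the algebraic Riccati equation, *SIAM J. Matrix Anal. Appl.*, vol. 37, p. 624-648, 2016.

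[OC04] M.R. Opmeer, R.F. Curtain. New Riccati equations for well-posed linear systems, *Systems Control Lett.*, vol. 52, p. 339-347, 2004.

[Sa98] G. Savaré. Regularity results for elliptic equations in Lipschitz domains, *J. Funct. Anal.*, vol. 152, p. 176-201, 1998.

[St05] O.J. Staffans. *Well-Posed Linear Systems*, Cambridge University Press, 2005.

[TW09] M. Tucsnak, G. Weiss. *Observation and Control for Operator Semigroups*, Birkhäuser, 2009.
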